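# HOW MUCH META-ADAPTATION IS NEEDED? SHARP RATES UNDER A KL BUDGET IN LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-adaptation uses the sample of a test task twice: first to move a learned hyper-prior, and then to train the base learner. PAC-Bayes bounds charge a KL divergence for the first step, but do not say what that step can achieve. We determine this, up to constant factors, for least-squares regression with $m$ examples, Gaussian noise, bounded inputs, eigenvalue decay $a>1$ and source exponent $r>1$, in the worst case over the dimension. With a Gibbs base learner and the best hyper-prior, an expected divergence $K\le m^{1/(2a+1)}$ leaves the rate unchanged. Past this threshold, the excess error falls as $K^{-a}$ until it reaches the minimax rate. With log-concave priors it falls only as $K^{-a/(a+1)}$, a rate that Gaussian priors attain. The lower bounds hold in a known task environment, so more meta-training cannot remove them. For any nonnegative loss, we also characterize the divergence needed to implement a given learner by meta-adaptation, up to an arbitrarily small error in total variation.

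## 1 INTRODUCTION

A learner with few examples must rely on prior knowledge, and meta-learning extracts that knowledge from related tasks. When a new task arrives, the learner must decide how far its few examples should be allowed to revise the prior itself.

Consider, for example, regression tasks whose inputs are recorded in different coordinate systems. In every task the target lies along the directions in which the inputs vary most. Earlier tasks reveal this rule, but only the new sample reveals the directions. One would like to know how much information about them must reach the prior before the rule becomes useful.

PAC-Bayes theory offers a way to pose this question. In its standard meta-learning form, a distribution over priors is learned and then held fixed at test time (Pentina & Lampert, 2014; Amit & Meir, 2018; Rothfuss et al., 2021). Friedman & Meir (2023) proposed adapting it to the test sample. Building on bounds for data-dependent priors (Dziugaite & Roy, 2018; Rivasplata et al., 2020), they obtained a guarantee whose only divergence term compares the adapted and original distributions over priors. They also reported empirical gains. Maurer (2024) later sharpened the relevant moment bounds for Gibbs learners. These results control the gap between training and test error. They leave open how small the test error can be for a given divergence.

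Least-squares regression is a natural place to settle this, because regularization is known to have limits there. Ridge regression saturates on smooth targets (Li et al., 2023), while iterative methods remain minimax optimal (Bauer et al., 2007; Blanchard & Mücke, 2018; Wu et al., 2025). Those comparisons concern particular algorithms. Minimax rates are also known when the whole estimator is subject to an information constraint (Zhu & Lafferty, 2018). In meta-adaptation only the choice of prior is constrained, and the base learner reads the entire sample for free.

In this work, we give matching upper and lower bounds at every value of the divergence, under the standard capacity and source conditions. Adaptation has a threshold, beyond which it improves polynomially on every unadapted hyper-prior. Log-concave priors need polynomially more divergence than general priors to reach the minimax rate. The best rate for log-concave priors is attained by a closed-form Gaussian scheme that shifts the prior mean along a direction of *increasing* training loss.

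## 2 BACKGROUND

### 2.1 META-ADAPTATION

Let $\mathcal H$ be a standard Borel hypothesis space, and let the loss be finite and nonnegative. For a sample $S\sim\mathcal D^m$, write $\hat{\mathcal L}(h,S)$ for the empirical error and $\hat{\mathcal L}(Q,S)$ for its mean under $h\sim Q$. The Gibbs base learner maps a prior $P$ to

$$Q^\beta(P,S)(dh)\propto e^{-\beta\hat{\mathcal L}(h,S)}P(dh).$$

**Definition 2.1.** A *scheme* consists of a hyper-prior $\mathcal P$ over priors, a base learner $Q(P,S)$, and a hyper-posterior $\mathcal Q_S$, all measurable. Its output is $\bar Q_S=\mathbb E_{P\sim\mathcal Q_S}Q(P,S)$, and its *unadapted output* is $\mathbb E_{P\sim\mathcal P}Q(P,S)$. It has *budget* $K$ on a set of tasks if, for each task in the set,

$$\mathbb E_S\,D_{KL}(\mathcal Q_S\|\mathcal P)\le K.$$

Here $\mathcal P$ is the result of meta-training, and the divergence is the one in Theorem 3.2 of Friedman & Meir (2023). Standard meta-testing has $K=0$. Any rule that selects among $M$ priors, including cross-validation, has budget $\log M$ under the uniform hyper-prior.

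### 2.2 LEAST-SQUARES TASKS

Let $\mathcal H=\mathbb R^d$ with loss $(\langle w,x\rangle-y)^2$. Fix $a>1$ and $r>1$. The class $\mathcal T_d$ contains the tasks with $\|x\|\le1$ and $y=\langle w_*,x\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$, such that $\Sigma=\mathbb E xx^\top$ satisfies

$$\lambda_j(\Sigma)\le j^{-a}\ \text{ for all } j,\qquad w_*=\Sigma^{r-1/2}v\ \text{ for some }\|v\|\le1.$$

These are the usual capacity and source conditions (Caponnetto & De Vito, 2007). Writing $\|w\|_B^2=w^\top Bw$, the excess error of a posterior is

$$\mathcal E(Q)=\mathbb E_{w\sim Q}\|w-w_*\|_\Sigma^2 .$$

Set

$$R_*=m^{-2ra/(2ra+1)},\qquad K_0=m^{1/(2a+1)}.$$

The minimax rate is $R_*$, and the slower, saturated rate of ridge regression is $K_0/m=K_0^{-2a}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $a$ and $r$. We also write

$$\hat\Sigma=\frac1m\sum_ix_ix_i^\top,\qquad b=\frac1m\sum_iy_ix_i,\qquad g=b-\hat\Sigma w_*,\qquad A_\nu=\nu(\hat\Sigma+\nu I)^{-1}.$$

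Given the inputs, $g\sim\mathcal N(0,\hat\Sigma/m)$.

## 3 THE VALUE OF META-ADAPTATION

We first identify, for a general loss, which learners a given budget can implement. We then determine the best attainable error in least squares.

### 3.1 The divergence needed to implement a learner

By data processing, a scheme with unadapted output $G_S$ satisfies

$$D_{KL}(\mathcal Q_S\|\mathcal P)\ge D_{KL}(\bar Q_S\|G_S).\tag{1}$$

A particular hyper-prior may be far less flexible than (1) allows. A point mass, for instance, cannot be moved at finite cost. However, the hyper-prior can always be replaced by one with the same unadapted output for which (1) is essentially the only restriction.

**Theorem 3.1.** Let $G_S=\mathbb E_{\pi\sim\mathcal P_0}Q^\beta(\pi,S)$ for a hyper-prior $\mathcal P_0$ and $\beta>0$, and let $\eta_0>0$. There are a hyper-prior $\mathcal P$, a Gibbs base learner and $\eta\in[0,\eta_0]$ with the following properties.

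1. The unadapted output is $G_S$ for every $S$.
2. For every learner $q_S\ll G_S$, some hyper-posterior satisfies

$$D_{KL}(\mathcal Q_S\|\mathcal P)\le D_{KL}(q_S\|G_S),\qquad \bar Q_S=(1-\eta)q_S+\eta G'_S .$$

Here $G'_S$ is a probability distribution, equal to $G_S$ when $\mathcal P_0$ is a point mass.

Up to an arbitrarily small error in total variation, the budget needed for a learner is therefore its expected divergence from the closest unadapted Gibbs meta-learner.

The proof is in Appendix A.1. It uses the Poisson representation of sampling (Maddison et al., 2014; Li & El Gamal, 2018). The prior acts as a sparse random codebook, which the base learner decodes with the help of the sample. This is the idea of coding with side information (Wyner & Ziv, 1976; Li & Anantharam, 2021).

### 3.2 Sharp rates for every budget

We compare three classes of schemes:

- $\mathrm{all}$: a Gibbs base learner and arbitrary priors.
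- $\mathrm{lc}$: a Gibbs base learner and log-concave priors.
- $\mathrm{none}$: no base learning, so $Q(P,S)=P$. This corresponds to single-level PAC-Bayes, where all learning is charged to the divergence.

Hyper-priors and hyper-posteriors are otherwise unrestricted. For a class $\mathsf C$, define

$$R_{\mathsf C}(m,K)=\sup_d\ \inf\ \sup_{\mathcal D\in\mathcal T_d}\mathbb E_S\,\mathcal E(\bar Q_S).$$

The infimum is over schemes in $\mathsf C$ with budget $K$ on $\mathcal T_d$. A scheme, including its temperature, may depend on $m,d,a,r,K$.

**Theorem 3.2.** Let $a>1$ and $r>1$. For all $m\ge m_0(a,r)$ and all $K\ge0$, with $\bar K=\max\{K,K_0\}$,

$$R_{\rm all}(m,K)\asymp R_*+\frac{K_0}{m}\Big(\frac{K_0}{\bar K}\Big)^{a},\tag{2}$$

$$R_{\rm lc}(m,K)\asymp R_*+\frac{K_0}{m}\Big(\frac{K_0}{\bar K}\Big)^{a/(a+1)},\tag{3}$$

$$R_{\rm none}(m,K)\asymp R_*+(1+K)^{-a}.\tag{4}$$

The rate (3) is attained with isotropic Gaussian priors, and with a Gaussian hyper-prior and hyper-posterior over their means. Each lower bound holds with the error and the budget averaged over one task environment, which depends on $m$ and $K$ but not on the scheme.

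The proof is in Appendices A.3–A.5. Since the scheme may know the environment, the lower bounds hold after meta-training on any number of independent tasks.

Below $K_0$, adaptation gains at most a constant factor. Thus even an optimal choice among $e^{K_0}$ priors leaves the error at the saturated rate. Above $K_0$ the gain is polynomial. The following budgets are necessary and sufficient, up to constants, for the minimax rate.

| Class | Budget | Example: $a=r=2$ |
|---|---|---|
| none | $m^{2r/(2ra+1)}$ | $m^{20/45}$ |
| lc | $m^{(2r-1)/(2ra+1)}$ | $m^{15/45}$ |
| all | $m^{2r/(2ra+1)-1/(2a+1)}$ | $m^{11/45}$ |

In this example the threshold is $m^{9/45}$, and adaptation lowers the error from $m^{-4/5}$ to $m^{-8/9}$.

### 3.3 Lower bounds for general base learners

The lower bounds use only one property of the Gibbs posterior.

**Definition 3.1.** A base learner is *efficient* if each $P$ has a sample-independent complexity $\Omega_P$, with values in $[0,\infty]$, such that

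$$\Omega_P(Q')\le\Omega_P(Q(P,S))\ \Longrightarrow\ \hat{\mathcal L}(Q',S)\ge\hat{\mathcal L}(Q(P,S),S).$$

A complexity $\Omega$ is *convex* if any $Q,Q'$ with finite second moments have a coupling $(w,w')$ such that, for all $\alpha\in[0,1]$, the law of $(1-\alpha)w+\alpha w'$ has complexity at most $\max\{\Omega(Q),\Omega(Q')\}$.

Gibbs posteriors are efficient for $\Omega_P=D_{KL}(\cdot\|P)$, even if $\beta$ is chosen from the sample. Variational approximations and penalized point estimators are efficient as well: set $\Omega_P=\infty$ outside the allowed family. When $P$ is log-concave, $D_{KL}(\cdot\|P)$ is convex along quadratic Wasserstein geodesics (McCann, 1997; Ambrosio et al., 2008, Section 9.4), and hence convex in our sense.

**Proposition 3.3.** Let $m\ge m_0(a,r)$, and let the integers $k,d$ satisfy

$$\log^2m\le k\le d,\qquad 33(K+1)\le d,\qquad d^a\le m/\log^2m.$$

There is an environment on $\mathcal T_d$ in which every scheme with an efficient base learner and average budget $K$ has

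$$\mathbb E\,\mathcal E(\bar Q_S)\gtrsim\min\{k/m,\ (kd)^{-a}\},$$

provided that either (i) $k^{2a+1}\ge10^5m$, or (ii) every $\Omega_P$ is convex.

The proof is in Appendix A.2. We rotate a task and its sample about an axis that depends on the noise. For almost any two of the resulting tasks, the noise in each sample points towards the other task's target. One prior cannot serve both, because the solution of lower complexity would displace the other. Each prior therefore serves an exponentially small fraction of the tasks. Comparing training loss and complexity in this way is related to the arguments of Dauber et al. (2020) on implicit bias.

The two cases explain the two exponents. Under a convex complexity, an arbitrarily small improving step gives a contradiction. Under a general complexity, the entire step to the other solution must improve the loss.

### 3.4 Schemes that attain the rates

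Our schemes use iterated ridge regression as a pilot estimator:

$$\hat w_{\nu,0}=0,\qquad \hat w_{\nu,t}=(\hat\Sigma+\nu I)^{-1}(b+\nu\hat w_{\nu,t-1}).$$

Sending the pilot itself through the prior gives (4). Algorithm 1 sends only a short correction and attains (3).

**Algorithm 1** Gaussian meta-adaptation with budget of order $J\in[K_0,m^{1/a}]$

1. Set $\rho^2=\max\{R_*,(mJ)^{-a/(a+1)}\}$, $\nu=(m\rho^2)^{-a}$, $\mu=J^{-a}$, $\sigma^2=\nu/J$ and $\beta=m^2$.
2. Use priors $P_\theta=\mathcal N(\theta,(2\beta\rho)^{-1}I)$ and the hyper-prior $\theta\sim\mathcal N(0,\sigma^2I)$.
3. Compute $\hat w=\hat w_{\nu,\lceil r\rceil+1}$ and $\theta_S=(\hat\Sigma\hat w-b)/\rho$.
4. Draw $\theta\sim\mathcal N(\theta_S,\sigma^2A_\mu)$ and return $Q^\beta(P_\theta,S)$.

The shift $\theta_S$ is a positive multiple of the gradient of the training loss at the pilot. The base learner is weakly regularized and fits the signal by itself, so the budget is spent on cancelling noise that it would otherwise fit too.

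To attain (2), we apply Theorem 3.1 with $G_S$ a Gaussian centered at the ridge estimator and $q_S$ a narrower Gaussian centered at the pilot.

## 4 DISCUSSION AND FUTURE WORK

We have determined, up to constants, how much the divergence term of meta-adaptation can reduce the worst-case error in smooth least-squares problems. The answer has a threshold and depends on the shape of the priors. Theorem 3.1 also shows that two hyper-priors can have identical unadapted outputs and very different capacities to adapt. The error under standard meta-testing is therefore not enough to choose a hyper-prior that will later be adapted.

Our rates concern the expected error of a posterior draw, in the worst case over the dimension. They are not empirical certificates, and the upper bounds use known exponents and low temperatures.

Two questions remain. First, our hyper-posteriors differ from the Gibbs hyper-posterior that minimizes the bound of Friedman & Meir (2023), and we do not know the best tradeoff for that rule. Second, Algorithm 1 needs only linear algebra, whereas the scheme for (2) searches a random codebook. It is open whether a polynomial-time Gibbs scheme can attain (2).

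## A APPENDIX

### A.1 Proof of Theorem 3.1

Draw $\pi\sim\mathcal P_0$, then $h_1,h_2,\dots$ independently from $\pi$. Independently, draw the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. Call all these variables the seed. For $M>1$, let $\mathcal P$ be the law of

$$P\propto\sum_iT_i^{-M}\delta_{h_i}.$$

The sum is finite almost surely. The Gibbs posterior $Q^{M\beta}(P,S)$ gives index $i$ a weight proportional to $(T_ie^{\beta\hat{\mathcal L}(h_i,S)})^{-M}$.

Fix $S$ and condition on $\pi$. Put $Z=\mathbb E_{h\sim\pi}e^{-\beta\hat{\mathcal L}(h,S)}\in(0,1]$. By the mapping theorem, the points

$$\big(h_i,\ ZT_ie^{\beta\hat{\mathcal L}(h_i,S)}\big)$$

form a Poisson process with intensity $Q^\beta(\pi,S)\otimes\mathrm{Leb}$. Sort them by their second coordinate as $(H_i,T'_i)$. Given $\pi$, the $H_i$ are independent with law $Q^\beta(\pi,S)$. The $T'_i$ form a unit-rate Poisson process independent of $\pi$ and of the $H_i$. Moreover,

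$$Q^{M\beta}(P,S)=\sum_iW_i\delta_{H_i},\qquad W_i=\frac{(T'_i)^{-M}}{\sum_j(T'_j)^{-M}}.$$

Each $H_i$ has marginal law $G_S$, which proves the first claim. As $M\to\infty$, $W_1\to1$ almost surely. Choose $M$ so that $\eta=1-\mathbb EW_1\le\eta_0$. This choice does not depend on $S$.

Now reweight the law of the seed by the density $(dq_S/dG_S)(H_1)$, and let $\mathcal Q_S$ be the resulting law of $P$. The two laws of the seed have divergence exactly $D_{KL}(q_S\|G_S)$, so data processing gives the stated bound.

After reweighting, $H_1\sim q_S$. The weights keep their law and remain independent of the $H_i$. Hence the output is $(1-\eta)q_S+\eta G'_S$. If $\pi$ is deterministic, $H_2,H_3,\dots$ are independent of $H_1$ and keep the law $G_S$, so $G'_S=G_S$. □

### A.2 Proof of Proposition 3.3

**The environment.** Put $\epsilon=k^{-a}$ and $\kappa=2^{1/2-r}<1$. In the reference task, $w_*=\kappa e_1$, and $x$ equals the basis vector $e_j$ with probability

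$$p_1=\tfrac12,\qquad p_j=\epsilon\ \ (2\le j\le k),\qquad p_j=d^{-a}\ \ (k<j\le d).$$

Otherwise $x=0$. For large $m$, we have $\sum_j p_j\le\frac12+2k^{1-a}\le1$, and the task belongs to $\mathcal T_d$. The environment applies a Haar-distributed orthogonal matrix $U$ to both $x$ and $w_*$.

Write $e=w_*/\kappa$ and $g=g_\parallel e+g_\perp$ with $g_\perp\perp e$. Call a task and its sample *regular* if

$$\hat\Sigma\preceq2\Sigma,\qquad |g_\parallel|\le10/\sqrt m,\qquad \|g_\perp\|^2\ge k\epsilon/(4m).$$

Regularity is invariant under orthogonal maps, and it has probability at least $3/4$ for large $m$. Indeed, every $mp_j\ge\log^2m$. By Chernoff's bound, all input counts lie in $[mp_j/2,2mp_j]$, except with probability $2d\,e^{-(\log^2m)/8}$. Given such counts, $\|g_\perp\|^2$ dominates $\frac{\epsilon}{2m}\chi^2_{k-1}$. Finally, $\mathbb Eg_\parallel^2\le1/m$.

Let $c=(\kappa/150)^2$. Call $Q$ *accurate* if

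$$\mathcal E(Q)\le c\min\{k/m,\ \epsilon d^{-a}\}.$$

For a random variable $X$, write $[X]=(\mathbb E X^2)^{1/2}$. Suppose that the pair is regular, $Q$ is accurate, $w\sim Q$ and $\zeta=w-w_*$. Since $\Sigma\succeq d^{-a}I$ and $d^{-a}\le\epsilon$,

$$[\|\zeta\|]\le\sqrt{c\epsilon},\qquad[\langle e,\zeta\rangle]\le\sqrt{2c}\,\epsilon,\qquad[\|\zeta\|_{\hat\Sigma}]\le\sqrt{2ck/m}.\tag{5}$$

**Two tasks that no prior can serve.** For a regular pair $(\mathcal D,S)$, let $u=g_\perp/\|g_\perp\|$ and define the orthonormal vectors

$$o=\sqrt{1-\epsilon}\,e+\sqrt\epsilon\,u,\qquad f=\sqrt\epsilon\,e-\sqrt{1-\epsilon}\,u.$$

Let $(\mathcal D',S')$ be the image of this pair under an orthogonal map that fixes $o$. Mark its quantities with primes.

*Claim.* If $\langle f,f'\rangle\le1/2$, then for every $P$, either $Q=Q(P,S)$ is inaccurate for $\mathcal D$ or $Q'=Q(P,S')$ is inaccurate for $\mathcal D'$.

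Suppose that both are accurate. The two pairs play symmetric roles, so assume $\Omega_P(Q')\le\Omega_P(Q)$.

We have $e=\sqrt{1-\epsilon}\,o+\sqrt\epsilon f$ and $u=\sqrt\epsilon\,o-\sqrt{1-\epsilon}f$. Thus $e'-e=\sqrt\epsilon(f'-f)$. Since $\sqrt{1-\epsilon}\ge3/4$,

$$\|e'-e\|\le2\sqrt\epsilon,\qquad|\langle e,e'-e\rangle|\le2\epsilon,\qquad\langle u,e'-e\rangle\ge\tfrac38\sqrt\epsilon.$$

Take any coupling $(w,w')$ of $Q$ and $Q'$, and put

$$\Delta=w'-w=\kappa(e'-e)+\zeta'-\zeta.$$

Apply (5) to both pairs, using $\langle e,\zeta'\rangle=\langle e',\zeta'\rangle+\langle e-e',\zeta'\rangle$. This gives

$$[\|\Delta\|]\le(2\kappa+2\sqrt c)\sqrt\epsilon\le3\kappa\sqrt\epsilon,$$

$$[\langle e,\Delta\rangle]\le(2\kappa+5\sqrt c)\epsilon\le3\kappa\epsilon,$$

$$\mathbb E\langle u,\Delta\rangle\ge(\tfrac38\kappa-2\sqrt c)\sqrt\epsilon\ge\tfrac14\kappa\sqrt\epsilon.$$

Since $\hat\Sigma\preceq ee^\top+2\epsilon I$, we obtain $\mathbb E\|\Delta\|_{\hat\Sigma}^2\le27\kappa^2\epsilon^2$. Cauchy–Schwarz and (5) then give

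$$\mathbb E\langle\zeta,\hat\Sigma\Delta\rangle\le\sqrt{54c}\,\kappa\epsilon\sqrt{k/m}\le\tfrac1{20}\kappa\epsilon\sqrt{k/m}.$$

By regularity, and because $k\ge\log^2m$ is large,

$$\mathbb E\langle g,\Delta\rangle\ge\kappa\epsilon\sqrt{k/m}\,\Big(\frac18-\frac{30}{\sqrt k}\Big)\ge\tfrac1{10}\kappa\epsilon\sqrt{k/m}.$$

Let $Q_\alpha$ be the law of $w+\alpha\Delta$. The identity $\hat{\mathcal L}(w,S)-\hat{\mathcal L}(w_*,S)=\|\zeta\|^2_{\hat\Sigma}-2\langle g,\zeta\rangle$ yields

$$\begin{aligned}\hat{\mathcal L}(Q_\alpha,S)-\hat{\mathcal L}(Q,S)&=\alpha^2\,\mathbb E\|\Delta\|^2_{\hat\Sigma}+2\alpha\,\mathbb E\langle\hat\Sigma\zeta-g,\Delta\rangle\\&\le\alpha\kappa\epsilon\Big(27\alpha\epsilon-\tfrac1{10}\sqrt{k/m}\Big).\end{aligned}$$

In case (i), this is negative at $\alpha=1$, where $Q_\alpha=Q'$. In case (ii), use the coupling from Definition 3.1 and a sufficiently small $\alpha>0$. In both cases, $Q_\alpha$ has lower training error than $Q$ and no greater complexity. This contradicts efficiency and proves the claim.

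**Each prior serves few tasks.** Fix $P$ and a regular sample of the reference task. Write $U=U_1U_2$ with independent factors, where $U_1$ is Haar on the orthogonal group and $U_2$ is Haar on the subgroup fixing that sample's vector $o$.

Given $U_1$, all the resulting pairs share the same vector $o$, and $f$ is uniform on the unit sphere of $o^\perp$. If one of these pairs, with vector $f^\circ$, has an accurate output, the claim shows that every pair with an accurate output has $\langle f,f^\circ\rangle>1/2$.

On the unit sphere of $\mathbb R^n$, such a cap has measure at most $e^{-n/8}$ (Ball, 1997, Lemma 2.2). Let $B$ be the event that the pair is regular and $Q(P,S)$ is accurate. When $P\sim\mathcal P$ independently of $(\mathcal D,S)$, we conclude that

$$\mathbb P(B)\le e^{-(d-1)/8}.$$

**Change of measure.** Let $\mathbb Q$ be the joint law of $(\mathcal D,S,P)$ when $P\sim\mathcal Q_S$. The budget gives $D_{KL}(\mathbb Q\|\mathbb P)\le K$. Data processing for the indicator of $B$ implies

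$$\mathbb Q(B)\le\frac{K+\log2}{\log(1/\mathbb P(B))}\le\frac{8(K+1)}{d-1}\le\frac14.\tag{6}$$

Regularity still has probability at least $3/4$ under $\mathbb Q$. Thus $Q(P,S)$ is inaccurate with probability at least $1/2$. Since $\mathcal E$ is linear in the posterior, the proposition follows. □

### A.3 Lower bounds in Theorem 3.2

**The term $R_*$.** This is the classical argument. Let $n=\lceil m^{1/(2ra+1)}\rceil$. Take $x=e_j$ with probability $n^{-a}$ for each $j\le n$, and $x=0$ otherwise. Draw $w_*$ uniformly from $\{\pm n^{-a(r-1/2)-1/2}\}^n$. These tasks belong to $\mathcal T_n$.

The sample laws of neighboring sign vectors have divergence $2mn^{-2ra-1}\le2$, and each wrong sign costs at least $n^{-2ra-1}$ in excess error. Assouad's argument (Tsybakov, 2009, Chapter 2) gives average error $\gtrsim n^{-2ra}\asymp R_*$ for every learner. In each of (2)–(4), we may therefore assume that the second term is at least $R_*$.

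**Arbitrary priors.** The second term of (2) equals $(K_0\bar K)^{-a}$. Take $k=\lceil100K_0\rceil$ and $d=\lceil100\bar K\rceil$. Then $k^{2a+1}\ge10^6m$, and

$$d^a\lesssim(R_*K_0^a)^{-1}\le m/K_0^a.$$

Proposition 3.3(i) applies for large $m$. Since $k/m\ge K_0^{-2a}\ge(kd)^{-a}$, it gives the lower bound in (2).

**Log-concave priors.** The second term of (3) equals $z=(m\bar K)^{-a/(a+1)}$. Take $k=\lceil mz\rceil$ and $d=\lceil100\bar K\rceil$. Then $m^{1/(2ra+1)}\le k\le\lceil K_0\rceil\le d$. The identity $(mz\bar K)^{-a}=z$ gives

$$k/m\asymp(kd)^{-a}\asymp z,\qquad d^a\lesssim m/k^a.$$

Proposition 3.3(ii) applies and gives the lower bound in (3).

**No base learning.** Use the environment of Appendix A.2 with $k=d\asymp1+K$. Choose $d\ge33(K+1)$, and large enough that the probabilities $p_j$ sum to at most one.

If $\mathcal E(P)\le\kappa^2d^{-a}/4$, the mean of $P$ lies within $\kappa/2$ of $\kappa e$. For fixed $P$, any two directions $e$ with this property have inner product at least $1/2$. The event therefore has probability at most $e^{-d/8}$ without adaptation. As in (6), its probability is at most $1/4$ after adaptation. This gives the lower bound in (4). □

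### A.4 Estimates for the pilot

The estimates in this subsection follow the standard analysis of spectral regularization (Bauer et al., 2007; Blanchard & Mücke, 2018). For $\mu>0$,

$$\operatorname{tr}\Sigma(\Sigma+\mu I)^{-1}\le\log\det(I+\Sigma/\mu)\le\int_0^\infty\log(1+x^{-a}/\mu)\,dx\lesssim\mu^{-1/a}.$$

Concavity of $\log\det$ then gives

$$\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+\mu I)^{-1}\le\mathbb E\log\det A_\mu^{-1}\lesssim\mu^{-1/a}.\tag{7}$$

For $\|x\|\le1$, Lemma 2 of Mourtada & Rosasco (2022) states that

$$\mathbb E\operatorname{tr}\Sigma(\hat\Sigma+\mu I)^{-1}\le\Big(1+\frac1{\mu m}\Big)\operatorname{tr}\Sigma(\Sigma+\mu I)^{-1}.$$

Consequently,

$$\mathbb E\operatorname{tr}(\Sigma A_\mu)\lesssim\mu^{1-1/a}\qquad\text{for }\mu\ge1/m.\tag{8}$$

From now on, let $\lambda=K_0^{-a}$, so that $\lambda^2=K_0/m$.

**Lemma A.1.** Let $1\le p\le r$, let $t$ be an integer with $p\le t\le\lceil r\rceil+1$, and let $\nu\in[\lambda,1]$. Put $\hat w=\hat w_{\nu,t}$ and $V=\nu^{2p}+\nu^{-1/a}/m$. Let $F=\psi(\hat\Sigma)$ for a function $0\le\psi\le1$. For every task in $\mathcal T_d$,

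$$\mathbb E\|\hat w-w_*\|^2_{\hat\Sigma+\nu I}\lesssim V,\qquad\mathbb E\|F(\hat w-w_*)\|_\Sigma^2\lesssim V,\qquad\mathbb E\|\hat w\|^2\lesssim1.$$

If $t\ge p+1$, then also $\mathbb E\|\hat\Sigma\hat w-b\|^2\lesssim\nu V$.

*Proof.* Let $D=\|\hat\Sigma-\Sigma\|_{\rm F}$ be the Frobenius distance, so $\mathbb ED^2\le1/m\le\nu^2$. Put $s=p-1/2$. Since $\|\Sigma\|\le1$, we can write $w_*=\Sigma^sv$ with $\|v\|\le1$.

Let $j\ge s$. If $s\le1$, the Cordes inequality $\|X^sY^s\|\le\|XY\|^s$ for positive semidefinite matrices gives $\|A_\nu^j\Sigma^s\|\le(\nu+D)^s$. If $s>1$, then $x^s$ is $s$-Lipschitz on $[0,1]$, so $\|\Sigma^s-\hat\Sigma^s\|_{\rm F}\le sD$ and $\|A_\nu^j\Sigma^s\|\le\nu^s+sD$. In both cases,

$$\nu\,\mathbb E\|A_\nu^jw_*\|^2\lesssim V.\tag{9}$$

The recursion gives $\hat w=\Phi b$, where $\Phi=\sum_{i=0}^{t-1}A_\nu^i(\hat\Sigma+\nu I)^{-1}$ and $I-\Phi\hat\Sigma=A_\nu^t$. Hence $\hat w-w_*=-A_\nu^tw_*+\Phi g$, and

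$$\mathbb E\|\hat w-w_*\|^2_{\hat\Sigma+\nu I}\le\nu\,\mathbb E\|A_\nu^{t-1/2}w_*\|^2+\frac{t^2}m\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+\nu I)^{-1}\lesssim V$$

by (7) and (9). Given the inputs, the mean of $\|\hat w-w_*\|^2$ is at most $1+t^2/(m\nu^2)\le1+t^2$. This proves the first and third bounds.

On the event $D\le\nu$, we have $\Sigma\preceq\hat\Sigma+\nu I$, and $F$ is a contraction in the norm of the latter matrix. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), the complementary event has probability at most $2e^{-m\nu^2/8}\le2e^{-K_0/8}\lesssim1/m$. On that event, use the conditional bound $1+t^2$. This proves the second bound.

Finally, $b-\hat\Sigma\hat w=A_\nu^t\hat\Sigma w_*+A_\nu^tg$. Its mean squared norm is at most

$$\nu^2\,\mathbb E\|A_\nu^{t-1}w_*\|^2+\frac\nu m\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+\nu I)^{-1}\lesssim\nu V.\qquad\square$$

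### A.5 Upper bounds in Theorem 3.2

Let $\nu_*=m^{-a/(2ra+1)}\ge\lambda$. We use Lemma A.1 in two ways.

- For ridge regression $\tilde w=\hat w_{\lambda,1}$, take $p=1$. Then $V=2\lambda^2$.
- For the pilot $\hat w=\hat w_{\nu,\lceil r\rceil+1}$ with $\nu\in[\lambda,\nu_*]$, take $p=r$. Then $V\le2\nu^{-1/a}/m$, which equals $2R_*$ at $\nu=\nu_*$.

For $0\prec A\preceq B\preceq I$, the formula for the divergence between Gaussians gives

$$D_{KL}\big(\mathcal N(u,\sigma^2A)\,\|\,\mathcal N(v,\sigma^2B)\big)\le\frac{\|u-v\|^2_{B^{-1}}}{2\sigma^2}+\frac12\log\det A^{-1}.\tag{10}$$

Fix $1\le J\le m^{1/a}$ and put $\mu=J^{-a}\ge1/m$. By (7) and (8),

$$\mathbb E\log\det A_\mu^{-1}\lesssim J,\qquad\mathbb E\operatorname{tr}(\Sigma A_\mu)\lesssim J^{1-a}.\tag{11}$$

We construct three schemes, each with budget $\lesssim J$.

**No base learning.** Use priors $\delta_\theta$, the hyper-prior $\theta\sim\mathcal N(0,I/J)$, and the hyper-posterior $\theta\sim\mathcal N(\hat w,A_\mu/J)$, with $\nu=\nu_*$. By (10), (11) and Lemma A.1, the budget is $\lesssim J$ and the error is $\lesssim R_*+J^{-a}$.

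**Gaussian priors.** Let $J\ge K_0$ and run Algorithm 1. Here $R_*\le\rho^2\le\lambda^2$, so $\nu\in[\lambda,\nu_*]$ and $V\le2\rho^2$. Lemma A.1 gives $\mathbb E\|\theta_S\|^2\lesssim\nu$. By (10) and (11), the budget is $\lesssim\nu/\sigma^2+J=2J$.

The base posterior is Gaussian with covariance $(2\beta)^{-1}(\hat\Sigma+\rho I)^{-1}$. This covariance contributes at most $1/(2\beta\rho)\le1/m$ to the error. The posterior mean is $(\hat\Sigma+\rho I)^{-1}(b+\rho\theta)$, which differs from $w_*$ by

$$(I-A_\rho)(\hat w-w_*)-A_\rho w_*+A_\rho(\theta-\theta_S).$$

We bound the mean squared $\Sigma$-norm of each term. For the first, Lemma A.1 gives $\lesssim\rho^2$. For the second, $w_*=\Sigma^{1/2}v$ with $\|v\|\le1$, so

$$\|A_\rho w_*\|_\Sigma\le\|\Sigma^{1/2}A_\rho\Sigma^{1/2}\|\le\|A_\rho\Sigma\|\le\rho+D.$$

The middle inequality bounds a spectral radius by a norm. Since $\mathbb ED^2\le1/m\le\rho^2$, this term also contributes $\lesssim\rho^2$. The third contributes at most

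$$\sigma^2\,\mathbb E\operatorname{tr}(\Sigma A_\mu)\lesssim\nu J^{-a}=(m\rho^2J)^{-a}\le\rho^2.$$

The total error is therefore $\lesssim R_*+(mJ)^{-a/(a+1)}$.

**Arbitrary priors.** Let $J\ge K_0$, so that $\mu\le\lambda$ and $A_\mu\preceq A_\lambda$. Put $\sigma^2=\lambda/J$, $\pi=\mathcal N(0,\sigma^2I)$ and $\beta=1/(2\sigma^2\lambda)$. With $\nu=\nu_*$, define

$$G_S=Q^\beta(\pi,S)=\mathcal N(\tilde w,\sigma^2A_\lambda),\qquad q_S=\mathcal N(\hat w,\sigma^2A_\mu).$$

Since $\lambda\le\nu_*$, Lemma A.1 gives

$$\mathbb E\|\hat w-\tilde w\|^2_{A_\lambda^{-1}}=\lambda^{-1}\,\mathbb E\|\hat w-\tilde w\|^2_{\hat\Sigma+\lambda I}\lesssim\lambda^{-1}(R_*+\lambda^2)\lesssim\lambda.$$

Together with (10) and (11), this yields

$$\mathbb E D_{KL}(q_S\|G_S)\lesssim J,\qquad\mathbb E\,\mathcal E(q_S)\lesssim R_*+\lambda J^{-a}.$$

Also $\mathbb E\,\mathcal E(G_S)\lesssim\lambda^2+\sigma^2\lesssim1$. Apply Theorem 3.1 with $\mathcal P_0=\delta_\pi$ and $\eta_0=1/m$. The resulting Gibbs scheme has budget $\lesssim J$ and error $\lesssim R_*+(K_0J)^{-a}$.

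**Choice of $J$.** Let $C\ge1$ be a constant such that all three budgets are at most $CJ$, and take $J=\min\{K/C,m^{1/a}\}$. At $J=m^{1/a}$, all three errors are $\lesssim R_*$. This proves (2) and (3) for $K\ge CK_0$, and (4) for $K\ge C$.

For smaller $K$, no adaptation is needed. In (2) and (3), use the single prior $\mathcal N(0,(2\beta\lambda)^{-1}I)$ with $\beta=m^2$. Its Gibbs posterior has mean $\tilde w$ and error $\lesssim\lambda^2=K_0/m$. In (4), output $w=0$, whose error is at most one. None of the constants depends on $d$. □
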